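# Sharp limits on post-selection inference from marginal associations and a reference sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint regression coefficients are often estimated from marginal associations and a reference panel, in a region selected using the same associations. We determine how accurate such inference can be, conditionally on selection. The model has a fixed number of genotype covariates, Gaussian errors of known variance, and a panel drawn from the study population.

When a tag-SNP passes a threshold many standard errors above its mean, an estimation error of the order of this gap is unavoidable. This holds for the marginal associations with a panel of any size, and also for the complete original data without a panel. A panel combined with further genotype summaries from the study, such as allele frequencies, can remove the obstruction. For a panel of size $n_r$, at most of the order of the study size, we give a necessary and sufficient rank condition for the rate $n_r^{-1/2}$, and the exact optimal covariance. One estimator attains it under every selection rule that uses only a given set of marginal associations and whose probability is not exponentially small.

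## 1 Introduction

Let a phenotype follow the linear model
$$y_o=X_o\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I), \tag{1}$$
where the $n_o\times p$ matrix $X_o$ holds the standardized genotypes of $p$ single-nucleotide polymorphisms (SNPs). A genomewide association study publishes the marginal associations $T=X_o'y_o/n_o$ and withholds $X_o$. Yang et al. (2012) estimate $\beta$ by $\hat\beta_{mc}=\hat R_r^{-1}T$. Here $\hat R_r$ is the correlation matrix, or linkage disequilibrium (LD), of a reference panel of $n_r$ individuals.

Frostig and Heller (2022), henceforth FH, showed that the covariance of $\hat\beta_{mc}$ is approximately
$$\frac{\sigma^2}{n_o}R^{-1}+\Big(\frac1{n_o}+\frac1{n_r}\Big)R^{-1}\Gamma R^{-1}. \tag{2}$$
The matrix $R$ is the population LD, and $\Gamma/n_o$ is the asymptotic covariance of $\hat R_o\beta$, with $\hat R_o$ the in-sample LD. The second term is the variance inflation.

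A region is usually examined because one marginal association, that of its tag-SNP, passed a threshold. FH adjust for this by combining (2) with the post-selection method PSAT of Heller et al. (2019). Their benchmark is PSAT applied to the complete original data, so the panel serves as an imperfect substitute for $X_o$.

We ask how far this can be improved. Our results are for fixed $p$, genotype covariates, known $\sigma^2$ and $n_r=O(n_o)$.

1. **Neither data source suffices alone.** Suppose the threshold exceeds the mean of the tag's association by $\Delta$, with $n_o^{-1/2}\ll\Delta\ll1$. Then no method based on $T$ and a panel avoids an error of order $\Delta$. Neither does any method based on the complete original data alone (Theorem 4.2).

2. **A panel and a few more summaries can suffice.** Suppose the study also reports averages of some functions of the genotypes. Under a rank condition, the error after selection is of order $n_r^{-1/2}$. The rule may be any function of a given set of marginal associations, with selection probability $e^{-o(n_o)}$ (Theorem 3.1). Allele frequencies can be enough (§5.1).

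3. **The condition and the covariance are sharp** (Theorem 4.1). For example, suppose the in-sample LD is reported, all SNPs are screened, and $\Gamma$ is nonsingular. The optimal covariance is then
$$\frac{\sigma^2}{n_o}R^{-1}+\Big(\frac1{n_o}+\frac1{n_r}\Big)\sigma^4\,\Gamma^{-1}. \tag{3}$$

The matrix that inflates the variance in (2) is inverted in (3). The reason is that $T\approx R\hat\beta_{OLS}+(\hat R_o-R)\beta$, where $\hat\beta_{OLS}$ is the least squares estimator. The last term is noise that the selection rule sees, so part of the luck needed to pass the threshold comes from an atypical sample of genotypes. Comparing the study with the panel measures that luck.

Conditional inference after selection was formalized by Fithian et al. (2014), and its intervals can be very long (Kivaranovic and Leeb, 2021). The established remedies hold out data or add noise before selecting (Tian and Taylor, 2018; García Rasines and Young, 2023; Ma et al., 2023; Panigrahi, 2023). We borrow from this work the idea of an estimator uncorrelated with a noisy selection statistic. For one SNP and a very large panel, (3) has the form of the bound of Kivaranovic and Leeb (2020) for randomized selection. In our setting the selection is left unchanged, and the noise is unobserved and has an unknown law.

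García Rasines and Young (2025) observe that selection makes the law of an ancillary statistic depend on the parameter, and give reasons to condition on it nonetheless. Brown (1990) found a different benefit of knowing the design distribution. Without selection, Li et al. (2022) obtained minimax rates for sparse regression with a reference panel. Our construction uses calibration weighting (Deville and Särndal, 1992) and the Gibbs conditioning principle (Csiszár, 1984). We know of no earlier efficiency bound for inference after selection with a reference sample.

The model is fixed in §2. The estimator is given in §3, the lower bounds in §4, and examples in §5. Limitations are discussed in §6. All proofs are in the supplementary material (SM).

## 2 Set-up and goal

The genotype vectors in both samples are independent draws from a distribution $P$ with support $\mathcal X\subseteq\{0,1,2\}^p$. Their empirical distributions are $\hat P_o$ and $\hat P_r$. Write $R(q)$ for the correlation matrix under a distribution $q$. The columns of $X_o$ are standardized by their sample moments, and a constant column is set to zero. As in Eq. (3) of FH,
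$$T\mid X_o\sim N_p\big(R(\hat P_o)\beta,\ \sigma^2R(\hat P_o)/n_o\big). \tag{4}$$

Besides $T$, the study publishes a *report* $\bar k=E_{\hat P_o}k$, for a given function $k:\mathcal X\to\mathbb Z^d$. Redundant coordinates are dropped, so that $\mathrm{Var}_P(k)$ is nonsingular. Four choices are of interest:

- The empty report, $d=0$, is the setting of FH.
- The choice $k(x)=x$ gives the allele frequencies.
- All monomials of degree one and two give the in-sample LD.
- Indicators of genotype patterns give $\hat P_o$. Since $(\hat P_o,T)$ is sufficient, this is equivalent to releasing the complete data.

The analyst sees $T$, $\bar k$ and the panel, provided that a selection event $S_n$ occurs. The event depends on $T_J$, for a given set $J\subseteq\{1,\dots,p\}$ of *screened* SNPs. Our goal is inference on $\beta$ given $S_n$.

**Standing assumptions.** The quantities $p$, $\mathcal X$, $k$, $J$ and $\sigma^2>0$ are fixed, and $\sigma^2$ is known. The parameter $\theta_n=(\beta_n,P_n)$ converges to $\theta_0=(\beta_0,P_0)$. The limit $P_0$ is positive on $\mathcal X$, and $R=R(P_0)$ is nonsingular. Finally, $n_r\to\infty$ and $n_r/n_o\to c\in[0,\infty)$.

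Let $u$ be the vector $x$ standardized under $q$, and let $D=\mathrm{diag}(u_1^2,\dots,u_p^2)$. The influence function of $R(q)$ is
$$H_q(x)=uu'-\tfrac12\{DR(q)+R(q)D\}.$$
Put $\xi=H_{P_0}\beta_0$ and $\Gamma=\mathrm{Var}_{P_0}(\xi)$. In the notation of FH, $\Gamma=(\beta_0'\otimes I)\boldsymbol V_R(\beta_0\otimes I)$.

Let $\Pi$ be the projection in $L^2(P_0)$ onto the span of the centered coordinates of $k$. Define
$$A=\mathrm{Var}_{P_0}(\Pi\xi),\qquad B=\Gamma-A,\qquad U=\sigma^2R+B .$$
Thus $A$ is the part of $\Gamma$ that the report explains. When $A_{JJ}$ is nonsingular, $A^-$ denotes the $p\times p$ matrix equal to $A_{JJ}^{-1}$ on $J\times J$ and zero elsewhere. For empty $J$ we count $A_{JJ}$ as nonsingular and set $A^-=0$.

## 3 Inferring the joint effects following selection

We reweight the panel so that it resembles a study that has been selected. The unknowns are a distribution $q$ on the panel, a vector $\mu\in\mathbb R^d$, and a vector $\lambda\in\mathbb R^p$ that vanishes off $J$. With $b=R(q)^{-1}T$, solve
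$$
\begin{aligned}
&q(x)\ \propto\ \hat P_r(x)\exp\{\lambda'H_q(x)(b-\sigma^2\lambda/2)+\mu'k(x)\},\\
&E_qk=\bar k,\qquad \mathrm{Cov}_q\big((H_qb)_J,\ \mu'k\big)=0 .
\end{aligned}\tag{5}
$$
Take the solution nearest to $(q,\lambda,\mu)=(\hat P_r,0,0)$ and set
$$\hat\beta_{ps}=b-\sigma^2\lambda .$$
If there is no unique nearest solution, set $\hat\beta_{ps}=0$. The vector $\lambda$ estimates the distortion caused by selection, and $\mu$ calibrates the panel to the report. The selection rule enters only through $J$.

**Theorem 3.1.** *Make the standing assumptions and suppose $A_{JJ}$ is nonsingular. Let $S_n$ be determined by $T_J$ and by randomness independent of the data, with $\log\Pr(S_n)=o(n_o)$. Then, conditionally on $S_n$,*
$$\sqrt{n_r}\,(\hat\beta_{ps}-\beta_n)\ \xrightarrow{d}\ N_p(0,\Sigma_{ps}),$$
*where*
$$\Sigma_{ps}=c\,\sigma^2R^{-1}+(1+c)\,R^{-1}\big(B+UA^-U\big)R^{-1}. \tag{6}$$

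The proof is in SM §S1. Formula (6) has three notable cases.

First, with no selection and no report, $\hat\beta_{ps}=\hat\beta_{mc}$ and $B=\Gamma$. This is Theorem 3.1 of FH.

Second, a report without selection reduces $\Gamma$ to its unexplained part $B$.

Third, if the in-sample LD is reported then $A=\Gamma$ and $B=0$, so
$$\Sigma_{ps}=c\sigma^2R^{-1}+(1+c)\sigma^4\Gamma^- .$$
Unscreened coefficients keep their least squares variance, and screening all SNPs gives (3).

**Remark 1.** Gaussian covariates show the same effect exactly, without standardization. Let the rows of both samples be $N(0,\Sigma)$, and put $M=X_o'X_o-X_o'y_oy_o'X_o/y_o'y_o$. Given $y_o$, the rows of $X_o$ have precision matrix $\Sigma^{-1}+\beta\beta'/\sigma^2$. So $M$ is Wishart with $n_o-1$ degrees of freedom, independently of $(y_o,X_o'y_o)$. For $n_o>p+2$ and $n_r>p+1$, it follows that
$$E\big[(n_o-p-2)M^{-1}-(n_r-p-1)(X_r'X_r)^{-1}\ \big|\ y_o,\,X_o'y_o\big]=\beta\beta'/\sigma^2 .$$
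Information about $\beta$ therefore survives conditioning on all the marginal associations.

### 3.1 Estimating $\Sigma_{ps}$

The matrix (6) is continuous in $\theta_0$. Substituting $(\hat\beta_{ps},\hat P_r)$ and $n_r/n_o$ gives a consistent estimator under the conditions of Theorem 3.1. The resulting Wald intervals have asymptotically correct coverage given $S_n$.

The theorem also holds if $\sigma^2$ is replaced by an estimator whose error is $O_p(n_r^{-1/2})$ given $S_n$. The residual mean square is one such estimator, if the study reports it.

## 4 Lower bounds following selection

The lower bounds concern ordinary threshold rules. Put $\Omega=(\sigma^2R+\Gamma)_{JJ}$ and
$$S_n=\{T_j>t_{nj}\text{ for all }j\in J\},\qquad t_n=(R(P_n)\beta_n)_J+\ell_n\,\Omega\mathbf 1,\qquad 0<\ell_n\to0 . \tag{7}$$
For a single tag-SNP, $J=\{1\}$, the threshold exceeds the population marginal association by $\Delta_n=\ell_n\Omega$. In that case both theorems below also hold for the two-sided rule $|T_1|>t_n$, provided $\Delta_n\le t_n/2$.

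Every parameter sequence appearing in these theorems converges to $\theta_0$ and satisfies $\log\Pr(S_n)=o(n_o)$. Theorem 3.1 therefore applies to each of them when $A_{JJ}$ is nonsingular.

### 4.1 Optimality of $\Sigma_{ps}$

Call a sequence of tests *valid* if it is based on $T$, $\bar k$ and the panel, and its rejection probability given $S_n$ has upper limit at most $\alpha$ under $\theta_n$.

**Theorem 4.1.** *Make the standing assumptions, and let $S_n$ be given by (7) with $\sqrt{n_r}\,\ell_n\to\infty$.*

*(a) Suppose $A_{JJ}$ is nonsingular, $V=\eta'\Sigma_{ps}\eta>0$ and $\nu>0$. There is a sequence $\theta_n^\dagger=\theta_n+O(n_r^{-1/2})$ with*
$$\sqrt{n_r}\,\eta'(\beta_n^\dagger-\beta_n)\to\nu\sqrt V$$
*at which every valid test has limiting conditional power at most $\Phi(\nu-z_{1-\alpha})$.*

*(b) Suppose $A_{JJ}$ is singular. There is a sequence $\theta_n^\dagger$ with $\sqrt{n_r}\,\|\beta_n^\dagger-\beta_n\|\to\infty$ at which every valid test has limiting conditional power at most $\alpha$.*

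The proof is in SM §S2. The one-sided Wald test based on $\hat\beta_{ps}$ attains the power in (a). Hence no estimator of $\eta'\beta$ has a centered normal limit with a common variance below $V$ along both sequences. By (b), the rank condition is necessary for the rate $n_r^{-1/2}$.

Taking the complete report shows that (3) cannot be improved even with all the individual-level data. Taking $J$ empty and $d=0$ shows that the covariance of FH is optimal without selection.

### 4.2 Inference from one source alone

**Theorem 4.2.** *Make the standing assumptions, except those on $n_r$. Let $S_n$ be given by (7) with $J=\{1\}$ and $\sqrt{n_o}\,\Delta_n\to\infty$. Consider two cases.*

*(a) The analyst has the complete original data and no panel. Put $j=1$ and $\gamma=\sigma^2/\Omega$.*

*(b) The analyst has $T$, a panel of any size, and knowledge of $P_n$. Let $j$ be arbitrary and put $\gamma=|(\sigma^2I+R^{-1}\Gamma)_{j1}|/\Omega$.*

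*In each case there is a sequence $\theta_n^\dagger$ such that every estimator $\tilde\beta_j$ satisfies*
$$\liminf_n\ \max_{\theta\in\{\theta_n,\theta_n^\dagger\}}\ \Pr{}_\theta\big(|\tilde\beta_j-\beta_j|\ge\gamma\Delta_n/5\ \big|\ S_n\big)\ \ge\ 3/8 .$$

The proof is in SM §S3. In (b), $\gamma>0$ for at least one $j$, because $\sum_jR_{1j}(\sigma^2I+R^{-1}\Gamma)_{j1}=\Omega$.

Part (b) applies to the procedure of FH, and part (a) to their full-data benchmark. The unadjusted estimators $\hat\beta_{OLS}$ and $R(P_n)^{-1}T$ already have errors $O_p(\Delta_n)$. So in these two settings no adjustment improves the order of the error.

## 5 Examples

### 5.1 Two SNPs with reported allele frequencies

Take two SNPs under random mating, with correlation $0<|\rho|<1$ and allele frequencies $f_1,f_2$, not both equal to $1/2$. Let $\beta_0=\beta_{02}(-\rho,1)'$ with $\beta_{02}\ne0$. Then
$$\xi=\zeta\,(\beta_{02},\beta_{01})',\qquad \zeta=u_1u_2-\rho(u_1^2+u_2^2)/2 .$$

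Put $s_j=(1-2f_j)/\sqrt{2f_j(1-f_j)}$. Third central moments add over the two haplotypes, which gives $Eu_j^3=s_j$, $Eu_1^2u_2=\rho s_1$ and $Eu_1u_2^2=\rho s_2$. Hence
$$E\zeta u_1=\rho(s_1-\rho s_2)/2,\qquad E\zeta u_2=\rho(s_2-\rho s_1)/2 .$$
These do not both vanish, so $A_{11}>0$ for the report $k(x)=x$. Moreover,
$$R^{-1}\Gamma e_1=\frac{\beta_{02}^2\,\mathrm{Var}(\zeta)}{1-\rho^2}\,(1+\rho^2,\,-2\rho)',$$
so $\gamma>0$ for both coefficients in Theorem 4.2(b).

Now select the region when $|T_1|>t_n=z_n/\sqrt{n_o}$, where $z_n\to\infty$ and $t_n\to0$. Take $P_n=P_0$, $\beta_n=\beta_0+(t_n/2)e_1$ and $n_r\asymp n_o$. The attainable errors are as follows.

| Available data | Error for the tag's coefficient |
|---|---|
| Marginal associations and a panel | at least of order $z_n/\sqrt{n_o}$ |
| Complete original data | at least of order $z_n/\sqrt{n_o}$ |
| Marginal associations, allele frequencies and a panel | $O_p(1/\sqrt{n_o})$ |

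In this example, standard summary statistics and a panel outperform the complete original data by an unbounded factor.

### 5.2 The panel as a replication study

Suppose the tag is independent of the other SNPs, $\beta_{01}=0$, and the in-sample LD is reported. Let $h=\beta_0'R\beta_0\in(0,1)$ and $\sigma^2=1-h$. Then $\Gamma_{11}=h$. By (6), the optimal variance for $\beta_1$ after selection on the tag is $\sigma^2/n_{\rm rep}$, where
$$\frac1{n_{\rm rep}}=\frac1{h\,n_o}+\frac{1-h}{h\,n_r}.$$
This is the precision of a new phenotyped sample of size $n_{\rm rep}$. When $n_r\ll n_o$, each unphenotyped reference individual is worth $h/(1-h)$ individuals in a replication study.

## 6 Discussion

After rare selection, the reference panel and the study's own genotype summaries are complementary. The panel describes a typical sample, and the summaries show how far the selected sample departs from it. Coverage is conditional on selection and averages over the genotypes, as the variance formula of FH also does.

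The results are asymptotic, and the constant in (6) can be large. In §5.2, even with a very large panel, the standard error is below a threshold $z/\sqrt{n_o}$ only if $h>1/(1+z^2)$. For $z=5$ the region must explain about 4% of the phenotypic variance, so little gain should be expected at a typical locus.

We have not treated growing $p$, non-Gaussian errors, or rules that use the panel in the selection step. The method also relies on the panel and the study sharing a population, since it attributes their differences to selection.

# Supplementary material

## S1 Proof of Theorem 3.1

Write $n=n_o$ and $\langle f,g\rangle=\sum_xP_0(x)f(x)g(x)$, applied coordinatewise to vectors. Let $L_0$ be the space of functions with mean zero under $P_0$. We identify a distribution on $\mathcal X$ with all but one of its probabilities, and write its perturbations as $P_0s$ with $s\in L_0$.

The matrix $R(q)$ is nonsingular for every positive $q$, since $\mathcal X$ lies in no hyperplane. Its derivative in a direction $\dot q$ is $\sum_x\dot q(x)H_q(x)$.

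**The density of the study's statistics.** Put $W=(\hat P_o,T)$. By Stirling's formula and (4), the density of $W$ at $(q,\tau)$ is
$$C_n\Big\{\det R(q)\prod_xq(x)\Big\}^{-1/2}e^{-nI_\theta(q,\tau)}\{1+O(1/n)\}, \tag{S1}$$
uniformly for $q$ in compact sets of positive distributions. Here $C_n$ is a constant times a power of $n$, and
$$I_\theta(q,\tau)=\mathrm{KL}(q\,\|\,P)+\frac1{2\sigma^2}(\tau-R(q)\beta)'R(q)^{-1}(\tau-R(q)\beta).$$

The function $I_{\theta_0}$ has its minimum, zero, at $w_0=(P_0,R\beta_0)$. Its Hessian there, in the direction $(P_0s,\delta)$, is the positive definite form
$$\mathcal H=\langle s,s\rangle+\sigma^{-2}(\delta-\langle\xi,s\rangle)'R^{-1}(\delta-\langle\xi,s\rangle).$$
Fix a closed box $\mathcal K$ centered at $w_0$ on which $I_\theta$ is uniformly strongly convex for all $\theta$ near $\theta_0$. By Hoeffding's inequality and Gaussian tail bounds, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that
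$$\Pr{}_{\theta_n}(\|W-w_0\|>\varepsilon)\le e^{-c_\varepsilon n}\quad\text{for large }n. \tag{S2}$$

**The most likely value of $W$ given $T_J$.** Put $t_0=(R\beta_0)_J$. For $(\theta,t)$ near $(\theta_0,t_0)$, the implicit function theorem gives a unique minimizer $w^*_\theta(t)$ of $I_\theta$ over $\mathcal K\cap\{\tau_J=t\}$. It is interior and smooth in $(\theta,t)$. The gradient of $I_\theta$ there is $(0,\lambda_\theta(t))$, where $\lambda_\theta(t)$ vanishes off $J$.

Let $b=R(q)^{-1}\tau$. The second term of $I_\theta$ has $\tau$-gradient $(b-\beta)/\sigma^2$ and $q$-derivative $(\beta'H_q\beta-b'H_qb)/(2\sigma^2)$. Hence $\nabla I_\theta(q,\tau)=(0,\lambda)$ if and only if
$$\beta=b-\sigma^2\lambda,\qquad P(x)\propto q(x)\exp\{-\lambda'H_q(x)(b-\sigma^2\lambda/2)\}. \tag{S3}$$

Denote the parameter defined by (S3) by $\Theta(q,\tau,\lambda)$. Suppose $(q,\tau,\lambda)$ is near $(w_0,0)$, $\lambda$ vanishes off $J$, and $\theta=\Theta(q,\tau,\lambda)$. By convexity, $w^*_\theta(\tau_J)=(q,\tau)$ and $\lambda_\theta(\tau_J)=\lambda$. The derivative of $\Theta$ at $(w_0,0)$ in the direction $(P_0s,\delta,l)$ is
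$$\dot\beta=R^{-1}(\delta-\langle\xi,s\rangle)-\sigma^2l,\qquad \dot P=P_0\,(s-l'\xi). \tag{S4}$$

**Smoothing the counts.** Up to a known constant, $n\bar k$ is the image of the vector of pattern counts under an integer matrix of rank $d$. By the Hermite normal form, the lattice of counts has a basis in which $\bar k$ is a one-to-one function of the first $d$ coordinates. Add independent uniform variables on $[-1/2,1/2)$ to all coordinates in this basis, and divide by $n$ to obtain $\check P_o$. Then $\check P_o-\hat P_o=O(1/n)$. Rounding recovers $\hat P_o$ from $\check P_o$, and it recovers $\bar k$ from $E_{\check P_o}k$.

**The Gaussian limit.** Let $G$ be a standard normal element of $L_0$. Let $N\sim N_p(0,\sigma^2R)$ be independent of $G$, and put $Z=\langle\xi,G\rangle+N$. The density of $(P_0G,Z)$ is proportional to $e^{-\mathcal H/2}$. Let $\mathcal G$ be the law of $(P_0G,Z_{-J})$ given $Z_J=0$.

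For sequences $\theta_n\to\theta_0$ and $t_n\to t_0$, write
$$w_n=(q_n,\tau_n)=w^*_{\theta_n}(t_n),\qquad \lambda_n=\lambda_{\theta_n}(t_n),\qquad Y_n=\sqrt n\,\big(\check P_o-q_n,\ (T-\tau_n)_{-J}\big).$$

**Lemma 1.** *Given $T_J=t_n$ and $W\in\mathcal K$, the law of $Y_n$ converges to $\mathcal G$ in total variation.*

The lemma is proved in §S1.1. We now prove the theorem in three steps.

**Step 1: linearizing the estimator.** At the data $(\hat P_r,\bar k,T)=(P_0,E_{P_0}k,R\beta_0)$, system (5) has the solution $(q,\lambda,\mu)=(P_0,0,0)$. Perturb these data by $(P_0a,\langle k,o\rangle,\delta)$, with $a,o\in L_0$, and the solution by $(P_0s,l,\mu)$. With $k^c=k-E_{P_0}k$, the linearized system is
$$s=a+l'\xi+\mu'k^c,\qquad \Pi s=\Pi o,\qquad \langle\xi_J,\mu'k^c\rangle=0 .$$
The first two equations give $\mu'k^c=\Pi(o-a)-l'\Pi\xi$. The third then gives $l=A^-\langle\Pi\xi,o-a\rangle$.

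The solution is unique, so the Jacobian is nonsingular. By the implicit function theorem, $\hat\beta_{ps}=\mathcal B(\hat P_r,\bar k,T)$ for data near this point, where $\mathcal B$ is continuously differentiable.

Put $\xi^\perp=\xi-\Pi\xi$. Then $\langle\xi,s\rangle=\langle\Pi\xi,o\rangle+\langle\xi^\perp,a\rangle+Bl$. The derivative of $\mathcal B$ therefore satisfies
$$R\,\dot{\mathcal B}=\delta-\langle\xi,s\rangle-\sigma^2Rl=\delta-\langle\xi,o\rangle+\langle\psi,o-a\rangle,\qquad \psi=\xi^\perp-UA^-\Pi\xi. \tag{S5}$$
Since $A^-AA^-=A^-$, we have $\mathrm{Var}_{P_0}(\psi)=B+UA^-U$.

**Step 2: conditioning on $T_J$.** Let $t_n\to t_0$ be arbitrary. By (S3), the triple $(q_n,\lambda_n,0)$ solves (5) for the data $(P_n,E_{q_n}k,\tau_n)$. This gives the exact identity
$$\mathcal B(P_n,E_{q_n}k,\tau_n)=\beta_n .$$
In particular, there is no bias term, however slowly $t_n$ converges.

Condition on $T_J=t_n$ and $W\in\mathcal K$. The panel is independent of this conditioning, so $\sqrt{n_r}(\hat P_r-P_n)$ converges to $P_0G_r$, with $G_r$ an independent copy of $G$. By Lemma 1, (S5) and the mean value theorem, $\sqrt{n_r}(\hat\beta_{ps}-\beta_n)$ converges to the law of
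$$R^{-1}\big\{\sqrt c\,(N+\langle\psi,G\rangle)-\langle\psi,G_r\rangle\big\}\quad\text{given }Z_J=0 .$$

The covariance of $N+\langle\psi,G\rangle$ with $Z$ is $\sigma^2R+B-UA^-A=U(I-A^-A)$. Its columns indexed by $J$ vanish, so the conditioning has no effect. The limit is $N_p(0,\Sigma_{ps})$.

**Step 3: conditioning on $S_n$.** By (S2) and $\log\Pr(S_n)=o(n)$, there are $\varepsilon_n\to0$ such that the event
$$F_n=\{W\in\mathcal K,\ \|T_J-t_0\|\le\varepsilon_n\}$$
satisfies $\Pr(F_n\mid S_n)\to1$.

Given $T_J$, the event $S_n$ is independent of the data. So the law of the data given $S_n\cap F_n$ is a mixture of the laws in Step 2, over $\|t-t_0\|\le\varepsilon_n$. Step 2 holds along every sequence, and hence uniformly over this range. The mixture therefore has the same limit. ∎

For the claim about $\sigma^2$ in §3.1, treat $\sigma^2$ as a further argument of $\mathcal B$. It enters only multiplied by $\lambda$, so its partial derivative vanishes at the point of linearization. An error of $O_p(n_r^{-1/2})$ in $\sigma^2$ thus contributes $o_p(n_r^{-1/2})$.

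### S1.1 Proof of Lemma 1

When $Y_n=z$, the corresponding value $w$ of $W$ satisfies $\sqrt n(w-w_n)=(z,0)+O(n^{-1/2})$, where the zero stands for the coordinates $\tau_J$. The gradient of $I_{\theta_n}$ at $w_n$ vanishes in all other coordinates. Taylor's theorem gives
$$n\{I_{\theta_n}(w)-I_{\theta_n}(w_n)\}\to\mathcal H(z,0)/2 .$$

By strong convexity, the left side is at least $c_0\|z\|^2-C$ on $\mathcal K$, for constants $c_0>0$ and $C$. The determinant factor in (S1) is bounded on $\mathcal K$ and converges to a positive constant for each $z$. By dominated convergence, the normalized densities converge pointwise to that of $\mathcal G$. Scheffé's lemma completes the proof. ∎

## S2 Proof of Theorem 4.1

Put $\iota_\theta(t)=I_\theta(w^*_\theta(t))$. Its gradient is $\lambda_\theta(t)_J$, and both $\iota_\theta$ and its gradient vanish at $m_\theta=(R(P)\beta)_J$. Its Hessian is continuous and equals $\mathrm{Var}(Z_J)^{-1}=\Omega^{-1}$ at $(\theta_0,t_0)$. Therefore
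$$\lambda_{n,J}=(\Omega^{-1}+o(1))(t_n-m_{\theta_n}). \tag{S6}$$
Under (7), this equals $\ell_n(\mathbf 1+o(1))$.

**Lemma 2.** *Let $\theta_n\to\theta_0$, $t_n\to t_0$, $\ell_n\to0$ and $\sqrt n\,\ell_n\to\infty$. Suppose $\lambda_{n,J}=\ell_n(\kappa\mathbf 1+o(1))$ with $0<\kappa\le1$, and let $S_n=\{T_j>t_{nj},\ j\in J\}$. Then $\log\Pr(S_n)=o(n)$. Given $S_n$,*
$$\big(Y_n,\ n\ell_n(T_J-t_n)\big)\ \to\ \mathcal G\otimes\mathrm{Exp}(\kappa)^{\otimes J}\quad\text{in total variation},$$
*where $\mathrm{Exp}(\kappa)$ has rate $\kappa$. If $J=\{1\}$ and $\ell_n\Omega\le t_n/2$, the same holds for $S_n=\{|T_1|>t_n\}$.*

The lemma is proved in §S2.1.

**Constructing alternatives.** Take $s\in L_0$, a vector $\delta$ with $\delta_J=0$, a vector $l$ vanishing off $J$, and $\varepsilon_n=O(n_r^{-1/2})$. Define
$$\theta_n^\dagger=\Theta\big(q_n+\varepsilon_nP_0s,\ \tau_n+\varepsilon_n\delta,\ \lambda_n+\varepsilon_nl\big).$$
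Since $\theta_n=\Theta(q_n,\tau_n,\lambda_n)$, we have $\theta_n^\dagger-\theta_n=\varepsilon_n\{(\dot\beta,\dot P)+o(1)\}$, with $(\dot\beta,\dot P)$ given by (S4).

Because $\varepsilon_n=o(\ell_n)$, Lemma 2 applies to both sequences with $\kappa=1$. The overshoot $n\ell_n(T_J-t_n)$ has the same limit under both. The center of $(E_{\check P_o}k,\,T)$ moves by exactly $\varepsilon_n(\langle k,s\rangle,\delta)$.

The proof of Lemma 1, with only the KL term, shows that the smoothed panel counts also converge in total variation to their Gaussian limit. The analyst's sufficient statistic $(T,\bar k,\hat P_r)$ is a function of these smoothed statistics. It is thus enough to compare the limiting Gaussian laws.

**Part (a).** Put
$$v=R^{-1}\eta,\qquad g=A^-Uv,\qquad \chi=v'\psi=v'\xi^\perp-g'\Pi\xi .$$
Then $v'Ug=g'Ag$, and
$$\langle\chi,\chi\rangle=v'Bv+g'Ag,\qquad V=c\sigma^2v'Rv+(1+c)\langle\chi,\chi\rangle .$$
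Choose
$$l=-(1+c)g,\qquad s=l'\xi-\chi,\qquad \delta=c\,(Uv-Ag),\qquad \varepsilon_n=\nu/\sqrt{n_rV}.$$
The definition of $g$ gives $\delta_J=0$.

We have $\langle\xi,s\rangle=\Gamma l-Bv+Ag$ and $\Gamma+\sigma^2R=A+U$. So (S4) gives
$$\dot P=-P_0\chi,\qquad R\dot\beta=cUv+Bv+(1+c)Ug .$$
Hence $\eta'\dot\beta=V$, which is the required separation.

Next, $\Pi s=-c\,g'\Pi\xi$. The limiting shift of $(\Pi G,Z)$ is therefore
$$\nu\sqrt{c/V}\,\big(-g'\Pi\xi,\ Uv-Ag\big).$$
This includes the case $c=0$, in which $\Pi s$ and $\delta$ are exactly zero.

Before conditioning on $Z_J$, the variables $\Pi G$ and $Z-\langle\Pi\xi,G\rangle\sim N_p(0,U)$ are independent. The second is shifted by $\nu\sqrt{c/V}\,Uv$. The squared Mahalanobis length of the shift is thus
$$\nu^2c\,(g'Ag+v'Uv)/V .$$
Conditioning on $Z_J=0$ restricts the quadratic form to a subspace containing the shift, so this length is unchanged.

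The independent panel contributes $\nu^2\langle\chi,\chi\rangle/V$. The total is
$$\frac{\nu^2}{V}\big\{c\,g'Ag+c\sigma^2v'Rv+c\,v'Bv+\langle\chi,\chi\rangle\big\}=\nu^2 .$$
The two conditional laws are therefore approximated in total variation by a Gaussian pair at Mahalanobis distance $\nu$, together with a common independent factor. The Neyman–Pearson lemma gives the power bound.

**Part (b).** Choose $g\ne0$, vanishing off $J$, with $g'Ag=0$. Then $g'\Pi\xi=0$ and $Ag=0$. Take
$$l=-g,\qquad s=-g'\xi,\qquad \delta=0,\qquad \varepsilon_n=\nu/\sqrt{n_r}.$$
Now $\Pi s=0$ and $\dot P=0$, while $\dot\beta=R^{-1}Ug\ne0$.

All limiting shifts vanish. So for each fixed $\nu$, the total variation distance between the two conditional laws of the analyst's data tends to zero. A diagonal argument, with $\nu=\nu_n\to\infty$ slowly enough, gives the required sequence. ∎

### S2.1 Proof of Lemma 2

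Let $Y_n=z$ and $n\ell_n(T_J-t_n)=e$, where $e$ has nonnegative entries, and let $w$ be the corresponding value of $W$. The linear term in the Taylor expansion of $nI_{\theta_n}$ at $w_n$ is $\lambda_{n,J}'e/\ell_n$. In the quadratic term, $e$ appears as $e/(\sqrt n\,\ell_n)$, which tends to zero. Hence
$$n\{I_{\theta_n}(w)-I_{\theta_n}(w_n)\}\to\kappa\mathbf 1'e+\mathcal H(z,0)/2 .$$
On $\mathcal K$, the left side is at least $\kappa\mathbf 1'e/2+c_0\|z\|^2-C$ for large $n$.

Dominated convergence and Scheffé's lemma give the stated limit conditionally on $S_n\cap\{W\in\mathcal K\}$. They also give
$$\Pr(S_n,\ W\in\mathcal K)\asymp C_n'\,\ell_n^{-|J|}\,e^{-n\iota_{\theta_n}(t_n)}, \tag{S7}$$
where $C_n'$ is a power of $n$. Since $\iota_{\theta_n}(t_n)\to0$, this probability is $e^{-o(n)}$. By (S2), the restriction to $\mathcal K$ can be dropped.

For the two-sided rule, we show that the lower tail is negligible. If $t_0>0$, this follows from (S2).

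If $t_0=0$, then (S6) gives $t_n/3\le m_{\theta_n}\le t_n$ for large $n$. Also,
$$\iota_{\theta_n}(\pm t_n)=(1+o(1))\,(t_n\mp m_{\theta_n})^2/(2\Omega).$$
Apply (S7) to each tail. Within $\mathcal K$, the ratio of the lower tail to the upper tail is $O(e^{-c_1nt_n^2})$ for some $c_1>0$. This tends to zero because $t_n\ge2\Omega\ell_n$. The complement of $\mathcal K$ is again negligible by (S2). ∎

## S3 Proof of Theorem 4.2

By (S6), $\lambda_n=(1+o(1))(\Delta_n/\Omega)e_1$. In both cases we construct an alternative with the same center for the observed statistics, but with $\lambda_n/2$ in place of $\lambda_n$.

**Case (a).** Let $\theta_n^\dagger=\Theta(q_n,\tau_n,\lambda_n/2)$. By (S3),
$$\beta_n^\dagger-\beta_n=\sigma^2\lambda_n/2 .$$
The sufficient statistic $W$ has center $w_n$ under both parameters.

**Case (b).** The $P$-component of $\Theta$ has identity derivative in $q$ at $(w_0,0)$. By the implicit function theorem, there is $q_n^\dagger\to P_0$ such that $\theta_n^\dagger=\Theta(q_n^\dagger,\tau_n,\lambda_n/2)$ has $P$-component exactly $P_n$. Holding $P$ and $\tau$ fixed in (S4) means $s=l'\xi$ and $\delta=0$. With $l=-\lambda_n/2$, this gives
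$$\beta_n^\dagger-\beta_n=\big(\sigma^2I+R^{-1}\Gamma+o(1)\big)\lambda_n/2 .$$
The statistic $T$ has center $\tau_n$ under both parameters. The panel has the same law under both, whatever its size.

**Conclusion.** In each case, Lemma 2 applies with $\kappa=1$ under $\theta_n$ and with $\kappa=1/2$ under $\theta_n^\dagger$. The Gaussian factors of the observed statistics agree. So the total variation distance between the two conditional laws has upper limit at most
$$\mathrm{TV}\big(\mathrm{Exp}(1),\mathrm{Exp}(1/2)\big)=1/4 .$$

The claim is trivial if $\gamma=0$. Otherwise, for large $n$,
$$|\beta_{nj}^\dagger-\beta_{nj}|=(\gamma/2+o(1))\Delta_n>2\gamma\Delta_n/5 .$$
No estimate can be within $\gamma\Delta_n/5$ of both values. The two error probabilities therefore sum to at least $3/4-o(1)$, which proves the bound.

Finally, Lemma 2 and the smoothness of $w^*_\theta$ give $W-(P_n,R(P_n)\beta_n)=O_p(\Delta_n)$ given $S_n$. Hence $\hat\beta_{OLS}$ and $R(P_n)^{-1}T$ have errors $O_p(\Delta_n)$, as stated in §4.2. ∎
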